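\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\D{\mathcal{D}}
\newcommand\G{\mathcal{G}}
\newcommand\Haar{\mathcal{H}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\rect}{\textnormal{rect}}
\newcommand{\re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Pointwise Convergence of the Greedy Approximation of a Signal\\ with Wavelet and Waveform Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

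\begin{document}
\maketitle

\begin{abstract}
Matching pursuit converges in mean square with every dictionary. In this paper we ask whether the fitted value at a given time converges too, for the two dictionaries that Rivero and Vellucci use to approximate step functions. With the waveform dictionary it does not: whatever the window, the approximants of a generic square integrable signal are unbounded almost everywhere. With the wavelet dictionary, which omits the modulations, the approximants of every square integrable signal converge almost everywhere. They also satisfy the $L^2$ maximal, jump and $r$-variation inequalities of a martingale, in the sharp range $r>2$. This holds for rectangular, Gaussian and many other windows, and for weak greedy selection. For the algorithm of Rivero and Vellucci it bounds the size and number of the revisions of the fitted values, with constants independent of the sample size.
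\end{abstract}

\section{Introduction}

A curve fitted to a time series is usually read locally. One looks at the fitted price on a given day, or at the levels on either side of a suspected break. When the curve comes from an iterative procedure, such a reading is useful only if the value settles as the iterations go on. Convergence in mean square does not ensure this. A large error on a small set may move from one iteration to the next and return to every point infinitely often.

The procedure studied here is the \emph{matching pursuit} of Mallat and Zhang \cite{MZ}, also called the pure greedy algorithm. It repeatedly selects, from a redundant dictionary, the atom that is most correlated with the current residual, and subtracts the projection on that atom. Rivero and Vellucci \cite{RV} apply it to step functions built from data. They consider the \emph{waveform dictionary} of all translations, dilations and modulations of a rectangular window, and the smaller \emph{wavelet dictionary} without modulations. They solve the selection problem for the second, and argue that modulations do not help if one only wants an approximation in the time domain. Their comparison suggests the question of this paper: \emph{with which of the two dictionaries do the fitted values converge pointwise?}

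The general theory of the algorithm concerns the norm. Convergence in norm for every dictionary goes back to Jones \cite{Jones}, and Temlyakov \cite{Tem} treats weak selection rules. Rates of convergence were studied by DeVore and Temlyakov \cite{DT}, and Klusowski and Siegel \cite{KS} determined the worst-case exponent on the convex hull of a dictionary.

Pointwise results are known for greedy approximation with a basis. For an orthonormal basis, the pursuit simply lists the coefficients of the signal by decreasing size. Tao \cite{Tao} proved that the resulting sums converge almost everywhere for wavelet bases, by dominating them with the Hardy--Littlewood maximal function. K\"orner \cite{Korner} proved that they can diverge almost everywhere for the trigonometric system. Recently Bern\'a, Freeman, Oikhberg and Taylor \cite{BFOT} showed that, for a basis, dominated almost everywhere convergence of the greedy sums is equivalent to a maximal inequality. In these works each coefficient is a fixed linear functional of the signal and is used once. With a redundant dictionary, a coefficient depends on all earlier selections, the coefficients need not decrease, and one atom can be selected infinitely often. We know of no earlier theorem on almost everywhere convergence or divergence of the pursuit for general $L^2$ signals with either of the two dictionaries.

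The results are stated in Section \ref{s-main}. Section \ref{s-prel} contains the definitions and lemmas, and Section \ref{s-proofs} the proofs of the theorems. In Section \ref{s-comp} we return to finite data and the algorithm of \cite{RV}.

\subsection{Main Results}\label{s-main}

A \emph{window} is a real-valued $g\in L^2(\R)$ with $\norm{g}_2=1$. The main example is $\rect$, the indicator of $[-1/2,1/2]$. For $\gamma=(t,\xi,u)\in\Gamma=\R_{>0}\times\R^2$ put
\[
 G_\gamma(x)=\frac1{\sqrt t}\,g\Big(\frac{x-u}{t}\Big)e^{2\pi i\xi x}.
\]
The waveform dictionary is $\G=\{G_\gamma:\gamma\in\Gamma\}$ and the wavelet dictionary is $\G_0=\{G_\gamma:\xi=0\}$. We write $f_m$ for the approximant of $f$ after $m$ iterations, so that $f_0=0$. In an \emph{$\alpha$-pursuit}, each selected atom achieves at least the fraction $\alpha\in(0,1]$ of the largest correlation. The pursuit is \emph{exact} if $\alpha=1$. A signal can have several pursuits, and our statements cover all of them.

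We begin with the larger dictionary.

\begin{theorem}\label{T-div}
Let $g$ be any window. In the space of real-valued functions in $L^2(\R)$ there is a dense $G_\delta$ set of signals $f$ such that every exact pursuit of $f$ with the waveform dictionary $\G$ satisfies
\[
 \sup_m|\re f_m(x)|=\infty\qquad\text{for almost every }x\in\R.
\]
\end{theorem}

The proof transfers K\"orner's example to the continuous dictionary. It includes the Gaussian window used in \cite{MZ}.

Our principal result is that removing the modulations reverses the conclusion. To state it in quantitative form, let $z=(z_m)$ be a sequence of scalars. Its \emph{$r$-variation} is
\[
 V_r(z)=\sup_{m_0<\dots<m_n}\Big(\sum_{k=1}^n|z_{m_k}-z_{m_{k-1}}|^r\Big)^{1/r}.
\]
Its number of \emph{$\delta$-jumps}, $J_\delta(z)$, is the supremum of all $n$ for which there are indices $m_1<m_1'\le m_2<m_2'\le\dots\le m_n<m_n'$ with $|z_{m_k'}-z_{m_k}|>\delta$ for each $k$. For a sequence of functions these quantities are taken pointwise. We measure the smoothness of a window by
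\[
 [g]=\int_0^\infty\norm{g(\cdot+y)-g}_1\,\frac{dy}{y^{3/2}}.
\]
This is finite for every integrable function of bounded variation, and in particular for rectangular and Gaussian windows.

\begin{theorem}\label{T-conv}
Let $g$ be an integrable window with $\int g\ne0$ and $[g]<\infty$, and let $0<\alpha\le1$. For every $f\in L^2(\R)$ and every $\alpha$-pursuit of $f$ with the wavelet dictionary $\G_0$, we have $f_m\to f$ almost everywhere. Moreover,
\begin{align}
 \big\lVert\sup_m|f_m|\big\rVert_2\le\norm{V_r((f_m)_m)}_2&\le C_r\norm f_2 &&(2<r<\infty),\label{e-var}\\
 \delta^2\int_\R J_\delta((f_m(x))_m)\,dx&\le C\norm f_2^2 &&(\delta>0).\label{e-jump}
\end{align}
Here $C$ depends only on $g$ and $\alpha$, and $C_r$ depends also on $r$. For $g=\rect$ and $\alpha=1$, the bound on $V_r$ fails at $r=2$.
\end{theorem}

These are the estimates that hold for an $L^2$ martingale, and the proof compares the pursuit with the dyadic martingale of $f$. The main obstacle is that the coefficients can grow again after they have become small. Lemma \ref{L-rh} controls this growth for every dictionary in every Hilbert space.

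\section{Preliminaries}\label{s-prel}

Functions in $L^2=L^2(\R)$ may be complex-valued, and $\ip vw=\int v\overline w$. We write $|S|$ for the Lebesgue measure of a set $S\subset\R$, and $e_\xi(x)=e^{2\pi i\xi x}$. Let $\Haar=\{h_I\}$ be the orthonormal Haar basis, indexed by the dyadic intervals of $\R$. For $k\in\Z$, let $E_k$ be the operator that averages over the dyadic intervals of length $4^k$. Thus
\[
 E_kv=\sum_{|I|>4^k}\ip v{h_I}h_I .
\]
Since $E_kv\to0$ uniformly as $k\to\infty$, we put $E_\infty v=0$ and include this term in the sequence $(E_kv)_k$.

We use two classical theorems. In the first, the variation estimate is due to L\'epingle \cite{Lep}, and the jump estimate to Pisier and Xu \cite{PX} and Bourgain \cite{Bou}. See \cite{JSW} for this formulation.

\begin{theorem}\label{T-mart}
For $v\in L^2$, $r>2$ and $\delta>0$,
\[
 \norm{V_r((E_kv)_k)}_2\le C_r\norm v_2,\qquad \delta^2\int_\R J_\delta((E_kv(x))_k)\,dx\le C\norm v_2^2 .
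\]
\end{theorem}

For a $1$-periodic function $F$ and $\lambda>0$, let $F_\lambda=\sum_{|\widehat F(n)|\ge\lambda}\widehat F(n)e_n$.

\begin{theorem}[K\"orner \cite{Korner}]\label{T-Korner}
There is a real-valued $1$-periodic function $F$, square integrable on $[0,1]$, such that $\sup_{\lambda>0}|F_\lambda|=\infty$ almost everywhere.
\end{theorem}

We also use Fej\'er's lemma: if $\varphi\in L^1(\R)$ and $\psi$ is bounded, measurable and $1$-periodic, then
\begin{equation}\label{e-fejer}
 \int_\R\varphi(x)\psi(Kx)\,dx\longrightarrow\int_\R\varphi\int_0^1\psi\qquad(K\to\infty).
\end{equation}

\subsection{Dictionaries and the Matching Pursuit}

A \emph{dictionary} is a set $\D$ of unit vectors with dense span. It defines the norm
\[
 \norm v_\D=\sup_{G\in\D}|\ip vG|\le\norm v_2 .
\]
The set $\G$ is a dictionary for every window. Indeed, if $v$ is orthogonal to $\G$, then $v\,g(\cdot-u)=0$ almost everywhere for every $u$, and so $\norm v_2^2=\iint|v(x)g(x-u)|^2\,dx\,du=0$. For $\G_0$, density of the span follows from Lemma \ref{L-window} below.

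\begin{definition}
An \emph{$\alpha$-pursuit} of $f$ starts from $R^0f=f$ and, for $j\ge0$, selects $G_j\in\D$ so that
\[
 b_j=\ip{R^jf}{G_j},\qquad c_j=|b_j|\ge\alpha\norm{R^jf}_\D,\qquad R^{j+1}f=R^jf-b_jG_j .
\]
Its approximants are $f_m=f-R^mf=\sum_{j<m}b_jG_j$. A \emph{greedy term} of $v$ is a vector $\ip vG G$ with $G\in\D$ and $|\ip vG|=\norm v_\D$. An exact pursuit subtracts a greedy term of the residual at each iteration.
\end{definition}

If $c_j=0$, then $R^jf=0$ and all later terms vanish. Hence the indices with $c_j>0$ form an initial segment. Orthogonality and the triangle inequality give
\begin{align}
 \norm{R^{j+1}f}_2^2&=\norm{R^jf}_2^2-c_j^2,\label{e-energy}\\
 \norm{R^{j+1}f}_\D&\le\norm{R^jf}_\D+c_j\le 2c_j/\alpha.\label{e-next}
\end{align}
In particular $\sum_jc_j^2\le\norm f_2^2$. For $s<s'$ and $w=\sum_{s\le j<s'}b_jG_j$, summing \eqref{e-energy} gives
\begin{equation}\label{e-block}
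 \sum_{s\le j<s'}c_j^2=2\re\ip{R^sf}{w}-\norm w_2^2\le2\norm{R^sf}_\D\sum_{s\le j<s'}c_j .
\end{equation}

The estimates of Theorem \ref{T-conv} need only the following property of the dictionary. Put $\norm v_*=\sum_I|\ip v{h_I}|$.

\begin{definition}
A dictionary $\D\subset L^2$ is of \emph{Haar type}, with constants $A$ and $B$, if
\[
 \norm v_\Haar\le A\norm v_\D\quad\text{for all }v\in L^2,\qquad\norm G_*\le B\quad\text{for all }G\in\D .
\]
\end{definition}

\subsection{Useful Lemmas}

The first three lemmas prepare the proof of Theorem \ref{T-div}.

\begin{lemma}\label{L-compact}
Let $\D$ be $\G$ or $\G_0$, and let $v\in L^2$.
\begin{enumerate}
\item[(a)] The function $\gamma\mapsto\ip v{G_\gamma}$ is continuous and tends to zero as $\gamma$ leaves the compact subsets of $\Gamma$. In particular, exact pursuits exist.
\item[(b)] Suppose that $\norm{v^{(n)}-v}_\D\to0$, and choose an exact pursuit of each $v^{(n)}$. Then there is an exact pursuit of $v$ such that, along a subsequence, $v^{(n)}_m\to v_m$ in $L^2$ for every $m$.
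\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $\gamma\mapsto G_\gamma$ is continuous into $L^2$. To prove the decay we may assume, by density, that $v$ and $g$ are continuous with compact support. The bound
\[
 |\ip v{G_\gamma}|\le\min\{t^{1/2}\norm v_\infty\norm g_1,\ t^{-1/2}\norm v_1\norm g_\infty\}
\]
handles small and large $t$. For $t$ in a compact set, the supports are disjoint when $|u|$ is large. For $(t,u)$ in a compact set, the functions $vG_{(t,0,u)}$ form a compact subset of $L^1$, on which the Riemann--Lebesgue lemma holds uniformly.

(b) Let $G_{\gamma_n}$ be the first atom selected for $v^{(n)}$. Both $\norm{v^{(n)}_1}_2$ and $|\ip v{G_{\gamma_n}}|$ tend to $\norm v_\D$. If this number is zero, then $v^{(n)}_1\to0$. Otherwise (a) gives a convergent subsequence of $(\gamma_n)$. In both cases a subsequence of $v_1^{(n)}$ converges in $L^2$ to a greedy term $v_1$ of $v$. Along it, the residuals $v^{(n)}-v_1^{(n)}$ converge to $v-v_1$ in $\norm\cdot_\D$. Repeat the argument and take a diagonal subsequence.
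\end{proof}

The next lemma says that the pursuit treats distant frequency bands separately. Terms $o(1)$ that are functions tend to zero in $L^2$.

\begin{lemma}\label{L-bands}
Let $\Lambda\subset\Z$ be finite and nonempty, and let $w_n\in L^2$ for $n\in\Lambda$. Suppose that, as $K\to\infty$ along a sequence,
\[
 w^{(K)}=\sum_{n\in\Lambda}e_{nK}w_n+o(1),
\]
and let $y^{(K)}$ be a greedy term of $w^{(K)}$ for $\G$. Then there are an index $n$ maximizing $\norm{w_n}_\G$ and a greedy term $y$ of $w_n$ such that $y^{(K)}=e_{nK}y+o(1)$ along a subsequence.
\end{lemma}

\begin{proof}
We have $\ip{e_{nK}w_n}{G_{(t,\xi,u)}}=\ip{w_n}{G_{(t,\xi-nK,u)}}$. By Lemma \ref{L-compact}(a), for each $\varepsilon>0$ there is $T$ such that this number has modulus less than $\varepsilon$ whenever $|\xi-nK|>T$. If $K>2T$, at most one $n$ has $|\xi-nK|\le T$. Therefore
\[
 |\ip{w^{(K)}}{G_{(t,\xi,u)}}|-\max_{n\in\Lambda}|\ip{w_n}{G_{(t,\xi-nK,u)}}|\longrightarrow0
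\]
uniformly on $\Gamma$. It follows that $\norm{y^{(K)}}_2\to S:=\max_n\norm{w_n}_\G$, which settles the case $S=0$.

Suppose $S>0$, and let $\gamma_K=(t_K,\xi_K,u_K)$ be the parameter of $y^{(K)}$. Along a subsequence, one fixed $n$ satisfies $|\ip{w_n}{G_{(t_K,\xi_K-nK,u_K)}}|\to S$. Along a further subsequence, $(t_K,\xi_K-nK,u_K)$ converges to some $\gamma\in\Gamma$. Then $|\ip{w_n}{G_\gamma}|=S=\norm{w_n}_\G$. For $n'\ne n$ we have $|\xi_K-n'K|\to\infty$, so $\ip{w^{(K)}}{G_{\gamma_K}}\to\ip{w_n}{G_\gamma}$. Since $G_{\gamma_K}=e_{nK}G_\gamma+o(1)$, we can take $y=\ip{w_n}{G_\gamma}G_\gamma$.
\end{proof}

\begin{lemma}\label{L-poly}
For $0<\varepsilon<1$ there is a real trigonometric polynomial $P$ with mean zero such that
\[
 \int_0^1P^2\le\varepsilon^2,\qquad\big|\{x\in[0,1]:\max_{\lambda>0}|P_\lambda(x)|\le1/\varepsilon\}\big|\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Take $F$ from Theorem \ref{T-Korner}. Subtracting its mean does not affect the divergence, so assume the mean is zero. Choose $\lambda_1$ with $\int_0^1(F-F_{\lambda_1})^2\le\varepsilon^2$. For $0<\lambda_2<\lambda_1$ put $P=F_{\lambda_2}-F_{\lambda_1}$. The first inequality holds by orthogonality. For $\lambda_2\le\lambda\le\lambda_1$ we have $P_\lambda=F_\lambda-F_{\lambda_1}$. Hence $\max_\lambda|P_\lambda|\to\infty$ almost everywhere as $\lambda_2\to0$, and the second inequality holds for small $\lambda_2$.
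\end{proof}

The remaining lemmas lead to Theorem \ref{T-conv}. The first is a form of the atomic description of the Besov space $\dot B^{1/2}_{1,1}$, in the spirit of Meyer's bump algebra \cite{Meyer}. We include a proof.

\begin{lemma}\label{L-window}
If $g$ is as in Theorem \ref{T-conv}, then $\G_0$ is a dictionary of Haar type.
\end{lemma}

\begin{proof}
If $I$ has length $\ell$ and halves $I^-$, $I^+$, then
\[
 |\ip v{h_I}|\le2\ell^{-3/2}\int_{I^-}\int_{I^+}|v(x')-v(x)|\,dx'\,dx .
\]
The sum over the dyadic intervals of length $\ell$ is at most $2\ell^{-3/2}\int_0^\ell\norm{v(\cdot+y)-v}_1\,dy$. Summing over $\ell\in2^\Z$ gives $\norm v_*\le4[v]$. The quantity $[v]$ is invariant under translations and $L^2$-normalized dilations, so we may take $B=4[g]$.

Let $\psi=h_{[0,1)}$ and $\varphi_\varepsilon(x)=g(x/\varepsilon)/(\varepsilon\int g)$. The functions $\varphi_\varepsilon$ form an approximate identity in $L^1$, and $[\psi]<\infty$. By dominated convergence, $[\psi-\psi*\varphi_\varepsilon]\to0$ as $\varepsilon\to0$. Fix $\varepsilon$ for which this quantity is at most $1/8$, and note that
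\[
 \psi*\varphi_\varepsilon=\frac1{\sqrt\varepsilon\int g}\int_0^1\psi(u)\,G_{(\varepsilon,0,u)}\,du .
\]
Let $U$ be the translation and normalized dilation that takes $\psi$ to $h_I$. It preserves $\G_0$, and $\norm{U(\psi-\psi*\varphi_\varepsilon)}_*\le1/2$. Hence
\[
 |\ip v{h_I}|\le\frac{\norm v_{\G_0}}{\sqrt\varepsilon\,|\int g|}+\frac12\norm v_\Haar .
\]
Take the supremum over $I$. Since $\norm v_\Haar$ is finite, we may take $A=2/(\sqrt\varepsilon\,|\int g|)$.
\end{proof}

\begin{lemma}\label{L-split}
Let $\D$ be of Haar type. For $v\in L^2$, $k\in\Z$ and $G\in\D$,
\[
 \norm{E_kv}_\infty\le3A\,2^{-k}\norm v_\D,\qquad\sum_{k\in\Z}2^{-k}\norm{G-E_kG}_1\le2B .
\]
\end{lemma}

\begin{proof}
Each point lies in one dyadic interval of each length, so
$|E_kv|\le\norm v_\Haar\,2^{-k}\sum_{n\ge1}2^{-n/2}$, and the last sum is less than $3$. Since $\norm{h_I}_1=|I|^{1/2}$, the sum in the second assertion is at most
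\[
 \sum_I|\ip G{h_I}|\,|I|^{1/2}\sum_{k:\,2^k\ge|I|^{1/2}}2^{-k}\le2\norm G_* .\qedhere
\]
\end{proof}

We now improve the energy bound $\sum c_j^2\le\norm f_2^2$. Coefficients that are much larger than some earlier coefficient turn out to carry little energy. Inequality \eqref{e-block} resembles the one-sided $A_1$ condition for weights \cite{Sawyer}, and the proof adapts the level set argument for reverse H\"older inequalities, which goes back to Gehring \cite{Gehring}.

\begin{lemma}\label{L-rh}
Consider an $\alpha$-pursuit with any dictionary. Put $\mu_j=\min\{c_0,\dots,c_j\}$ and $\eta=\alpha/8$. Then
\[
 \sum_{j:\,c_j>0}c_j^2\Big(\frac{c_j}{\mu_j}\Big)^{\eta}\le2\norm f_2^2 .
\]
\end{lemma}

\begin{proof}
Fix $n$ with $c_0,\dots,c_{n-1}>0$. For $L>0$ let
\[
 \Omega_L=\{j<n:\mu_j\le L<c_j\},
\]
and let $\{s,\dots,s'-1\}$ be a maximal run of consecutive elements of $\Omega_L$. We have $s\ge1$ because $\mu_0=c_0$. On the run $c_j>\mu_j$, so $\mu_j$ is constant there and equals $\mu_{s-1}$. In particular $\mu_{s-1}\le L$. Since $s-1\notin\Omega_L$, it follows that $c_{s-1}\le L$. By \eqref{e-next} and \eqref{e-block},
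\[
 \sum_{s\le j<s'}c_j^2\le\frac{4L}\alpha\sum_{s\le j<s'}c_j .
\]
Multiply by the common value of $\mu_j^{-\eta}$ on the run, and sum over the runs:
\[
 \sum_{j\in\Omega_L}c_j^2\mu_j^{-\eta}\le\frac{4L}\alpha\sum_{j\in\Omega_L}c_j\mu_j^{-\eta}.
\]
Now multiply by $\eta L^{\eta-1}$ and integrate over $L>0$. The index $j$ contributes for $\mu_j\le L<c_j$, so
\[
 \sum_{j<n}c_j^2\Big[\Big(\frac{c_j}{\mu_j}\Big)^\eta-1\Big]
 \le\frac{4\eta}{\alpha}\sum_{j<n}c_j\mu_j^{-\eta}\int_{\mu_j}^{c_j}L^\eta\,dL
 \le\frac12\sum_{j<n}c_j^2\Big(\frac{c_j}{\mu_j}\Big)^\eta .
\]
Rearranging and using $\sum c_j^2\le\norm f_2^2$ gives the bound for every partial sum.
\end{proof}

The last lemma is the comparison with the martingale. At each tolerance $2^\tau$, the approximants differ from dyadic averages of $f$ by a uniformly small term and a term of controlled total variation in $m$.

\begin{lemma}\label{L-decomp}
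Consider an $\alpha$-pursuit of $f$ with a dictionary of Haar type. There is a nonincreasing sequence $(q_m)_{m\ge0}$ in $\Z\cup\{\infty\}$ such that, for every $\tau\in\Z$, we can write
\[
 f_m=E_{q_m-\tau}f+Z_{m,\tau}+W_{m,\tau},\qquad\norm{Z_{m,\tau}}_\infty\le C_02^\tau .
\]
Here $C_0$ depends only on $A$ and $\alpha$, and the functions $H_\tau=\sum_m|W_{m+1,\tau}-W_{m,\tau}|$ satisfy
\begin{equation}\label{e-H}
 \sum_{\tau\in\Z}2^\tau\norm{H_\tau}_1\le32B\norm f_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $m=0$ take $q_0=\infty$ and $Z_{0,\tau}=W_{0,\tau}=0$. If the residual becomes zero, we keep all three terms constant from then on. So we consider only those $m\ge1$ with $c_0,\dots,c_{m-1}>0$.

With $\eta$ and $\mu_j$ as in Lemma \ref{L-rh}, put $\ell_j=\lfloor\log_2c_j\rfloor$, $p_j=\lfloor\log_2\mu_j\rfloor$ and $q_m=p_{m-1}$. For $0\le j<m$ define
\[
 k(j,m)=\min\{\ell_j,\dots,\ell_{m-1}\},\qquad
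 \nu(j,m)=k(j,m)+\big\lfloor\eta\,(k(j,m)-p_j)_+\big\rfloor .
\]
Since $q_m=\min\{p_j,k(j,m)\}$, we also have
\begin{equation}\label{e-nu}
 \nu(j,m)=k(j,m)+\big\lfloor\eta\,(k(j,m)-q_m)\big\rfloor .
\end{equation}
Set
\[
 Z_{m,\tau}=\sum_{j<m}b_jE_{\nu(j,m)-\tau}G_j-E_{q_m-\tau}f,\qquad
 W_{m,\tau}=\sum_{j<m}b_j\big(G_j-E_{\nu(j,m)-\tau}G_j\big).
\]
The required identity holds by definition.

To bound $Z_{m,\tau}$, fix $m$. The function $j\mapsto k(j,m)$ is nondecreasing, so its level sets are blocks of consecutive indices. Let $\{s,\dots,s'-1\}$ be the block on which it equals $k$. Then $\ell_{s'-1}=k$. This is clear if $s'=m$, and otherwise it follows from $k=\min\{\ell_{s'-1},k(s',m)\}$ and $k(s',m)>k$. By \eqref{e-next},
\begin{equation}\label{e-ends}
 \norm{R^{s'}f}_\D\le\frac4\alpha\,2^k .
\end{equation}
If $s>0$, the same bound holds for $R^sf$, by \eqref{e-ends} for the preceding block.

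Write $d=k-q_m\ge0$. By \eqref{e-nu}, $\nu(j,m)$ has the constant value $\nu=k+\lfloor\eta d\rfloor$ on the block. The block therefore contributes
\[
 E_{\nu-\tau}R^sf-E_{\nu-\tau}R^{s'}f
\]
to the sum in $Z_{m,\tau}$. The first block has $s=0$ and $\nu=k=q_m$, so its first term is $E_{q_m-\tau}f$ and cancels. By Lemma \ref{L-split} and \eqref{e-ends}, every remaining term has modulus at most $(12A/\alpha)2^{\tau-\lfloor\eta d\rfloor}$. Different blocks have different values of $d$, so we may take
\[
 C_0=\frac{24A}\alpha\sum_{d\ge0}2^{-\lfloor\eta d\rfloor}<\infty .
\]

To bound $H_\tau$, fix $j$ instead. By its definition, $\nu(j,m)$ is nonincreasing in $m>j$, and its first value is $\nu_j=\ell_j+\lfloor\eta(\ell_j-p_j)\rfloor$. Thus each of its values is taken on a single run of consecutive $m$. It follows that
\[
 H_\tau\le2\sum_jc_j\sum_{\nu\le\nu_j}|G_j-E_{\nu-\tau}G_j| .
\]
By Lemma \ref{L-split},
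\[
 \sum_\tau2^\tau\norm{H_\tau}_1
 \le2\sum_jc_j\sum_{\nu\le\nu_j}2^\nu\sum_\tau2^{-(\nu-\tau)}\norm{G_j-E_{\nu-\tau}G_j}_1
 \le8B\sum_jc_j2^{\nu_j}.
\]
Finally, $2^{\nu_j}\le c_j(2c_j/\mu_j)^\eta\le2c_j(c_j/\mu_j)^\eta$. Lemma \ref{L-rh} now gives \eqref{e-H}.
\end{proof}

\section{Proofs of Main Results}\label{s-proofs}

\subsection{Proof of Theorem \ref{T-div}}\label{s-div}

For an integer $M\ge1$, let $\mathcal T_M$ be the set of real $f\in L^2$ that have an exact pursuit with
\begin{equation}\label{e-tame}
 \big|\{x\in[-M,M]:\sup_m|\re f_m(x)|\le M\}\big|\ge1/M .
\end{equation}
A real signal outside every $\mathcal T_M$ has the asserted property. By Baire's theorem, it suffices to show that each $\mathcal T_M$ is closed and has empty interior.

Let $f^{(n)}\in\mathcal T_M$ converge to $f$, and apply Lemma \ref{L-compact}(b) to pursuits satisfying \eqref{e-tame}. Convergence in measure shows that the limiting pursuit satisfies \eqref{e-tame} when the supremum is restricted to $m\le m_0$. Letting $m_0\to\infty$ gives $f\in\mathcal T_M$. So $\mathcal T_M$ is closed.

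Next choose $G\in\G_0$ and $0<\kappa\le1$ such that
\[
 X=\{x\in[-M,M]:\kappa\le|G(x)|\le1/\kappa\}\quad\text{satisfies}\quad|X|\ge2M-\frac1{2M}.
\]
For this, take $G(x)=t^{-1/2}g(x_0+x/t)$, where $x_0$ is a density point of $\{g\ne0\}$ and $t$ is large, and then take $\kappa$ small. Fix a real $v\in L^2$ and $0<\varepsilon\le\kappa^2/(5M^2)$. Let $P=\sum_{n\in\Lambda}a_ne_n$ be given by Lemma \ref{L-poly}, with $0\notin\Lambda$ and all $a_n\ne0$. For positive integers $K$ put
\[
 f^{(K)}(x)=v(x)+G(x)P(Kx).
\]
By \eqref{e-fejer}, $\norm{f^{(K)}-v}_2\le2\varepsilon$ for large $K$. We claim that $f^{(K)}\notin\mathcal T_M$ for large $K$. Since $v$ is arbitrary and $\varepsilon$ is arbitrarily small, this will finish the proof.

Suppose that infinitely many $f^{(K)}$ have pursuits satisfying \eqref{e-tame}. By the equality case of the Cauchy--Schwarz inequality, $\norm{a_nG}_\G=|a_n|$ and the only greedy term of $a_nG$ is $a_nG$ itself. Applying Lemma \ref{L-bands} repeatedly, with index set $\Lambda_m\cup\{0\}$ at step $m$, we find a subsequence along which
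\[
 R^mf^{(K)}=w_m+G\sum_{n\in\Lambda_m}a_ne_{nK}+o(1)
\]
for each $m$. Here $w_0=v$, $\Lambda_0=\Lambda$, and neither $w_m$ nor $\Lambda_m$ depends on $K$. Each step is of one of two kinds:
\begin{enumerate}
\item[(i)] a greedy term is subtracted from $w_m$, and $\norm{w_m}_\G\ge|a_n|$ for all $n\in\Lambda_m$;
\item[(ii)] an index with the largest $|a_n|$ is deleted from $\Lambda_m$.
\end{enumerate}
While $\Lambda_m$ is nonempty, a step of the first kind lowers $\norm{w_m}_2^2$ by at least $\min_{n\in\Lambda}|a_n|^2$. Hence all indices are eventually deleted, in order of nonincreasing $|a_n|$. For each $\lambda$ in the finite set $\{|a_n|:n\in\Lambda\}$, there is thus an iteration $m(\lambda)$ at which exactly the indices with $|a_n|\ge\lambda$ have been deleted. Since $G$ and $P_\lambda$ are real,
\[
 \re f^{(K)}_{m(\lambda)}=z_\lambda+G\,P_\lambda(K\,\cdot)+o(1),\qquad z_\lambda=\re(v-w_{m(\lambda)}).
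\]
From now on $\lambda$ ranges over this finite set. By \eqref{e-tame} and the choice of $X$, the sets
\[
 Y_K=\{x\in X:|z_\lambda(x)+G(x)P_\lambda(Kx)|\le2M\text{ for all }\lambda\}
\]
satisfy $\liminf|Y_K|\ge1/(2M)$ along our subsequence.

Partition $X$ into the set $X_0$ where $|z_\lambda|\le3M$ for all $\lambda$, and measurable sets $X_\lambda\subset\{|z_\lambda|>3M\}$. The partition does not depend on $K$. If $x\in Y_K\cap X_0$, then
\[
 \max_\lambda|P_\lambda(Kx)|\le5M/\kappa\le1/\varepsilon .
\]
By Lemma \ref{L-poly}, this confines $Kx$ modulo $1$ to a fixed set of measure at most $\varepsilon$. If $x\in Y_K\cap X_\lambda$, then $|P_\lambda(Kx)|\ge M\kappa$. By Chebyshev's inequality, this confines $Kx$ modulo $1$ to a fixed set of measure at most $\varepsilon^2/(M\kappa)^2\le\varepsilon$. Applying \eqref{e-fejer} on each part of $X$ gives
\[
 \limsup|Y_K|\le\varepsilon|X|\le2M\varepsilon<\frac1{2M},
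\]
a contradiction.\qed

\subsection{Proof of Theorem \ref{T-conv}}

By Lemma \ref{L-window}, it suffices to prove the convergence and the estimates for a dictionary of Haar type. Use the decomposition of Lemma \ref{L-decomp}, and put $C_1=2C_0+2$. If $|f_{m'}(x)-f_m(x)|>C_12^\tau$, then either the martingale term or the term $W$ changes by more than $2^\tau$ between $m$ and $m'$. As $(q_m)$ is monotone, we obtain almost everywhere
\begin{equation}\label{e-count}
 J_{C_12^\tau}((f_m)_m)\le J_{2^\tau}((E_kf)_k)+n_\tau,\qquad n_\tau=\lfloor2^{-\tau}H_\tau\rfloor .
\end{equation}
Given $\delta>0$, choose $\tau$ with $C_12^\tau\le\delta<C_12^{\tau+1}$. Then
\[
 \delta^2\int J_\delta((f_m)_m)\le4C_1^2\Big(4^\tau\int J_{2^\tau}((E_kf)_k)+2^\tau\norm{H_\tau}_1\Big).
\]
Theorem \ref{T-mart} and \eqref{e-H} give \eqref{e-jump}.

Now let $r>2$. Sorting the increments by size and using \eqref{e-count}, we have
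\[
 V_r((f_m)_m)^r\le(2C_1)^r\Big(\sum_\tau2^{\tau r}J_{2^\tau}((E_kf)_k)+\sum_\tau2^{\tau r}n_\tau\Big).
\]
Put $\rho=(r+2)/2$ and $V=V_\rho((E_kf)_k)$. The number $J_{2^\tau}((E_kf)_k)$ is at most $2^{-\tau\rho}V^\rho$, and it vanishes when $2^\tau\ge V$. Since $\rho<r$, the first sum is at most a constant times $V^r$. In the second sum the $n_\tau$ are nonnegative integers and $2/r<1$, so
\[
 \Big(\sum_\tau2^{\tau r}n_\tau\Big)^{2/r}\le\sum_\tau4^\tau n_\tau^{2/r}\le\sum_\tau4^\tau n_\tau\le\sum_\tau2^\tau H_\tau .
\]
Thus $V_r((f_m)_m)^2$ is at most a constant times $V^2+\sum_\tau2^\tau H_\tau$. Integrate, and apply Theorem \ref{T-mart} with $\rho>2$ and \eqref{e-H}. This gives the second inequality in \eqref{e-var}. The first holds because $f_0=0$.

A sequence of finite $r$-variation converges. Hence $f_m$ converges almost everywhere to some function $\tilde f$. By dominated convergence it also converges to $\tilde f$ in $L^2$. Since $\norm{f-f_m}_\D\le c_m/\alpha\to0$, we have $\tilde f=f$.

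It remains to show that $r=2$ fails for $g=\rect$. We first note a stability property. For $v\in L^2$ and $\varepsilon>0$, there is $\theta(v,\varepsilon)>0$ such that, if $\norm w_{\G_0}\le\theta(v,\varepsilon)$, every exact pursuit of $v+w$ has an approximant within $\varepsilon$ of $v$ in $L^2$. Otherwise Lemma \ref{L-compact}(b) would give an exact pursuit of $v$ that stays at distance at least $\varepsilon$ from $v$, contrary to what we have just proved.

For $q\ge1$, let $\phi_q$ take the values $1$ and $-1$ alternately on the dyadic intervals of length $2^{-q}$ in $[0,1)$, and vanish elsewhere. For any interval $I$ we have $|\int_I\phi_q|\le\min\{|I|,2^{-q}\}$, so $\norm{\phi_q}_{\G_0}\le2^{-q/2}$. Fix $n$ and let $\varepsilon=1/(5n)$. Choose $d_1<\dots<d_n$ successively so that the sums $S_k=\phi_{d_1}+\dots+\phi_{d_k}$ satisfy
\[
 n\,2^{-d_{k+1}/2}\le\theta(S_k,\varepsilon)\qquad(1\le k<n).
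\]
Put $f=S_n$ and $S_0=0$. For any exact pursuit of $f$, the stability property gives indices $m_k$, with $m_0=0$, such that $\norm{f_{m_k}-S_k}_2\le\varepsilon$ for $0\le k\le n$. The norm of $R^{m_k}f$ is within $\varepsilon$ of $\sqrt{n-k}$. Consecutive values of $\sqrt{n-k}$ differ by at least $1/(2\sqrt n)>2\varepsilon$, so \eqref{e-energy} forces $m_0<m_1<\dots<m_n$. Therefore
\[
 \norm{V_2((f_m)_m)}_2\ge\norm{V_2((S_k)_{k\le n})}_2-2n\varepsilon .
\]
On $[0,1)$ the $S_k$ form a simple random walk. For this walk, $V_2((S_k)_{k\le n})^2\sim2n\log\log n$ almost surely, by a theorem of Lewko and Lewko \cite{LL} that refines work of Qian \cite{Qian}. Since $\norm f_2=\sqrt n$, Fatou's lemma shows that $\norm{V_2((f_m)_m)}_2/\norm f_2\to\infty$ as $n\to\infty$.\qed

\begin{remark}
The convergence and the estimates extend to two variants used in boosting.

First, suppose that each step is shrunk, so that $b_j=\sigma\ip{R^jf}{G_j}$ for a fixed $\sigma\in(0,1]$, with the same selection rule. Then $\norm{R^jf}_\D\le|b_j|/(\sigma\alpha)$, and the squared norm of the residual drops by at least $|b_j|^2$. So \eqref{e-next} and the final bound in \eqref{e-block} hold with $c_j=|b_j|$ and with $\sigma\alpha$ in place of $\alpha$. The rest of the proof is unchanged.

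Second, let $\D$ consist of all unit vectors that are linear combinations of the indicators of at most $L$ disjoint bounded intervals. It contains the rectangular wavelet dictionary. Since $[\rect]=8$, its elements satisfy $\norm G_*\le32\sqrt L$. Hence it is of Haar type.
\end{remark}

\section{Consequences for the Computational Approach}\label{s-comp}

Rivero and Vellucci represent data $a_1,\dots,a_N\in\R$ by
\begin{equation}\label{e-step}
 f(x)=\sum_{j=1}^Na_j\,\rect(x-j).
\end{equation}
Their algorithm finds the block of consecutive residuals whose sum, divided by the square root of its length, is largest in absolute value. It then subtracts the mean of that block from its entries. By \cite[Theorem 1.2]{RV}, no rectangular atom of $\G_0$ has a larger correlation with the residual, so this is an exact pursuit.

Two small examples show that the difficulties mentioned in the Introduction occur here. For the data $(-1,1,2)$ the algorithm selects the last two entries. The residual $(-1,-\frac12,\frac12)$ is the reversed data multiplied by $-\frac12$, so two atoms are selected alternately forever. For the data $(5,5,5,5,-9,5,5,5,5)$ it selects the whole sample and then the middle entry. The coefficients increase, from $c_0=31/3$ to $c_1=112/9$.

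Let $\hat a_j^{(m)}$ be the fitted value at $j$ after $m$ iterations, and let $\mathrm{RSS}_n=\sum_j(a_j-\hat a_j^{(n)})^2$.

\begin{corollary}\label{C-data}
There is an absolute constant $C$ such that, for all $N$, all data, all $n\ge0$ and all $\delta>0$,
\[
 \sum_{j=1}^N\sup_{m\ge n}\big(a_j-\hat a_j^{(m)}\big)^2\le C\,\mathrm{RSS}_n,\qquad
 \sum_{j=1}^NJ_\delta\big((\hat a_j^{(m)})_{m\ge n}\big)\le\frac{C\,\mathrm{RSS}_n}{\delta^2}.
\]
In contrast, for every $M$ there is a nonzero $f$ of the form \eqref{e-step} such that every exact pursuit with the rectangular waveform dictionary satisfies $\norm{\sup_m|\re f_m|}_2\ge M\norm f_2$.
\end{corollary}

\begin{proof}
The functions $f_m-f_n$, $m\ge n$, are the approximants of an exact pursuit of $R^nf$, and they are constant on the unit cells. The two estimates follow from \eqref{e-var} with $r=3$ and from \eqref{e-jump}, applied to $R^nf$.

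For the last assertion let $M\ge1$ be an integer. The complement of the set $\mathcal T_M$ of Section \ref{s-div} is open and dense. So it contains a nonzero compactly supported step function on a dyadic grid, with norm at most one. Each of its exact pursuits has $\sup_m|\re f_m|>M$ on a set of measure at least $2M-1/M\ge1$. A translation and a normalized dilation bring the function to the form \eqref{e-step}. These maps preserve $L^2$ norms, and they preserve $\G$ up to factors of modulus one, which do not change the greedy terms.
\end{proof}

Thus the total number of revisions larger than $\delta$, over all dates and all future iterations, is bounded in terms of the current residual sum of squares. Also, one may choose a different iteration $m\ge n$ at each date, in any way, and the resulting residual sum of squares is at most $C\,\mathrm{RSS}_n$. These statements concern the fit to the observed data. They are not risk bounds for an underlying regression function.

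\section{Conclusions}

The waveform and wavelet dictionaries both give convergence in mean square, but their pointwise behavior is opposite. With modulations, the fitted values of a generic signal are unbounded at almost every time. Without them, and under a mild condition on the window, the fitted values of every signal converge almost everywhere and obey the $L^2$ oscillation bounds of a martingale. This supports the choice of the wavelet dictionary in \cite{RV} on grounds other than computational cost.

Our estimates are confined to $L^2$. For the rectangular window we do not know whether the maximal inequality holds in $L^p$ for $p\ne2$, as it does for wavelet bases \cite{Tao}, or whether the pursuit of a continuous compactly supported signal converges at every point. We also do not know whether the condition $[g]<\infty$ can be removed.

\end{document}
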